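# Learning Halfspaces with Misspecified Tsybakov Noise: The Optimal Oracle Inequality for Efficient Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the learnability of halfspaces under the Tsybakov noise condition when the Bayes classifier need not be a halfspace. Let $\Delta$ be the amount by which the error of the best halfspace exceeds the Bayes error. Known algorithms for Tsybakov noise assume $\Delta=0$.

Our main result is a quasi-polynomial time algorithm that, under any log-concave marginal, outputs a halfspace whose error exceeds the Bayes error by at most
$$O\big(\Delta^{\frac{1+\alpha}{2}-\zeta}\big)+\epsilon .$$
Here $\alpha\in[0,1)$ is the noise exponent and $\zeta>0$ is any constant. The case $\alpha=0$ makes no assumption on the labels.

We also show that $(1+\alpha)/2$ is a sharp computational threshold. Any larger exponent requires $2^{\Omega(d)}$ statistical query complexity, and achieving it in quasi-polynomial time would break Continuous LWE. This holds even for Gaussian marginals and improper learners.

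The algorithm is based on a semidefinite relaxation of optimal transport, which finds a direction in which the tails of two distributions differ.

## 1 Introduction

### 1.1 Background and Motivation

A halfspace is a function $h(\mathbf x)=\mathrm{sign}(\langle \mathbf w,\mathbf x\rangle+t)$ on $\mathbb R^d$. The Tsybakov condition [MT99, Tsy04] is a standard statistical model of label noise. It allows labels to be almost random on a small part of the space. Diakonikolas, Kontonis, Tzamos and Zarifis [DKTZ20] gave the first non-trivial algorithm for this model, which learns origin-centered halfspaces under well-behaved marginals in quasi-polynomial time. A polynomial time algorithm followed [DKK+20].

These results assume that the Bayes classifier is *exactly* a halfspace. The statistical theory does not need this assumption. Its guarantees are *oracle inequalities*, which bound the learner's excess over the Bayes error in terms of the excess of the best classifier in the class [BBL05, MN06]. We ask which oracle inequalities an efficient algorithm can achieve.

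**Definition 1.1 (Misspecified Tsybakov Noise).** Let $\mathcal D$ be a distribution on $\mathbb R^d\times\{\pm1\}$, and let $b(\mathbf x)=\mathbf E[y\mid\mathbf x]$. The Bayes classifier is $\mathrm{sign}(b)$, and the label differs from it with probability $(1-|b(\mathbf x)|)/2$. For $0\le\alpha<1$ and $A\geq 1$, we say that $\mathcal D$ satisfies the *$(\alpha,A)$-Tsybakov condition* if
$$\Pr[\,|b(\mathbf x)|\le 2t\,]\le A\,t^{\alpha/(1-\alpha)}\qquad\text{for all }0<t\le1/2 .$$
The *excess risk* of a classifier $h$ and the *misspecification* of $\mathcal D$ are
$$\mathcal E(h)=\Pr[h(\mathbf x)\ne y]-\Pr[\mathrm{sign}(b(\mathbf x))\ne y],\qquad \Delta=\inf_{h\text{ a halfspace}}\mathcal E(h).$$

The noise model of [DKTZ20] is the case $\Delta=0$. Every distribution satisfies the $(0,1)$-Tsybakov condition.

Empirical risk minimization achieves $\mathcal E(h)\le\Delta+\epsilon$, but takes exponential time. Efficient agnostic learners achieve error $(1+c)\mathrm{OPT}+\epsilon$ for a constant $c>0$, where $\mathrm{OPT}$ is the error of the best halfspace. This only gives $\mathcal E(h)\le\Delta+c\cdot\mathrm{OPT}+\epsilon$. With noisy labels $\mathrm{OPT}$ is typically a constant, so this bound does not vanish with $\Delta$.

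### 1.2 Our Contributions

We determine the power of $\Delta$ that can be achieved in quasi-polynomial time.

**Theorem 1.2 (Efficient Oracle Inequality).** *For every $\zeta>0$ there is an algorithm with the following guarantee. Let $\mathcal D$ be any distribution whose $\mathbf x$-marginal has a log-concave density. Given $\epsilon\in(0,1/2)$ and samples from $\mathcal D$, the algorithm runs in time $\exp(O_\zeta(\log^{c}(d/\epsilon)))$, where $c$ is a universal constant, and outputs a halfspace $h$. If $\mathcal D$ satisfies the $(\alpha,A)$-Tsybakov condition, then with probability at least $9/10$,*
$$\mathcal E(h)\le C_{\zeta,\alpha,A}\;\Delta^{\frac{1+\alpha}{2}-\zeta}+\epsilon .$$
*The algorithm is not given $\alpha$, $A$, $\Delta$ or the marginal.*

**Theorem 1.3 (Optimality of the Exponent).** *Fix $\alpha\in[0,1)$ and $\zeta,C>0$, and let $A=2^{\alpha/(1-\alpha)}$. Consider a possibly improper learner that achieves*
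$$\mathcal E(h)\le C\Delta^{\frac{1+\alpha}{2}+\zeta}+\epsilon$$
*with probability $2/3$ on every $(\alpha,A)$-Tsybakov distribution with standard Gaussian marginal. There is a choice $\epsilon=1/\mathrm{poly}(d)$ for which the following hold.*

1. *If the learner is a statistical query (SQ) algorithm, it makes $2^{\Omega(d)}$ queries or uses tolerance $2^{-\Omega(d)}$.*
2. *If the learner and its hypothesis run in time $T$, then Continuous LWE in dimension $d-1$, with some inverse-polynomial noise level, can be solved in time $\mathrm{poly}(d)\cdot T$.*

Continuous LWE is defined in Section 5. We make four remarks on these results.

*Arbitrary labels.* For $\alpha=0$, the algorithm has error at most $\mathrm{OPT}+O(\Delta^{1/2-\zeta})+\epsilon$ on every label distribution, and the exponent $1/2$ cannot be improved. The optimal exponent increases to $1$ as the noise condition approaches Massart noise.

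*Corrupted labels.* The proof also covers a Tsybakov halfspace in which a $\nu$ fraction of the labels is then corrupted adversarially. It gives excess risk $O(\nu^{(1+\alpha)/2-\zeta})+\epsilon$ (Remark 4.3).

*The well-specified case.* For $\Delta=0$ the error is $\mathrm{OPT}+\epsilon$, with no condition on the noise rates. For this problem, [DKK+22] gave an algorithm for Gaussian marginals with running time $d^{O(\log(1/\epsilon))}2^{\mathrm{poly}(1/\epsilon)}$.

*Running time.* Quasi-polynomial complexity is necessary for SQ algorithms, already for $\Delta=0$ and constant Massart noise [DKK+22]. The constant $c$ in our proof is large, and we have not optimized it. We leave open whether the factor $\Delta^{-\zeta}$ can be replaced by a power of $\log(1/\Delta)$.

### 1.3 Overview of Techniques

**Where the exponent comes from.** Suppose a candidate and the best halfspace $f$ disagree on a region of mass $\Gamma$. Low-degree polynomials have difficulty seeing labels close to the boundary of $f$. We therefore weight each point of the region by its *depth* $U\in[0,1]$, which is the quantile of its distance from that boundary. We show how to improve the candidate unless $\mathbf E[|b|U]\lesssim\Delta$. When this inequality holds, the Tsybakov condition forces $\Gamma\lesssim\Delta^\alpha$, and the excess risk is at most about $\sqrt{\Gamma\Delta}\lesssim\Delta^{(1+\alpha)/2}$.

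**From certificates to transport.** A certificate in [DKTZ20] is a squared polynomial, restricted to a band, that is very large on the disagreement region. Under misspecification, such a polynomial may also amplify the points where $f$ is wrong. Our polynomials are essentially bounded by a constant, and they appear only in the analysis.

The algorithm instead works as follows. Given distributions $P_1$ and $P_2$, it replaces each sample from $P_1$ by a *pseudo-distribution* whose mean is at polylogarithmic distance from the sample. It does so in such a way that the average pseudo-distribution matches the low-degree moments of $P_2$. Concentration of measure makes this possible. If $P_1$ has a heavier tail than $P_2$ in an unknown direction $\mathbf u$, some samples must have moved along $\mathbf u$. Their displacements are short, so they are well correlated with $\mathbf u$.

**From labels to distributions.** In a thin slab orthogonal to the current weight vector, we fit a bounded predictor $G$ of the label. Its positive and negative parts define two distributions, each with little mass deep on the wrong side of $f$. We run the transport procedure between these distributions and the marginal, in both directions. If no run reveals the direction of improvement, then $G$ has little mass in or near the disagreement region, which bounds $\mathbf E[|b|U]$. A slab whose marginal has a sharp edge is handled by transporting from a small Gaussian.

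**The lower bound.** The function $(z/\delta)e^{-z^2/2\delta^2}$ has the sign of $z$ and mass about $\delta$. It is a mixture of sine waves in which low frequencies have weight only about $\delta^2$. Removing them hides the direction and creates misspecification about $\delta^2$. We generate the remaining frequencies by adding up Continuous LWE samples.

### 1.4 Related Work

Agnostic learning to error $\mathrm{OPT}+\epsilon$ is possible by polynomial regression [KKMS08]. Under Gaussian marginals it requires $d^{\mathrm{poly}(1/\epsilon)}$ SQ complexity [DKPZ21], and there are similar lower bounds based on LWE [DKR23, Tie23]. Those reductions make the label a periodic function of a hidden projection. Ours also needs the Bayes classifier to be nearly linear.

Multiplicative approximations to $\mathrm{OPT}$ are given in [ABL17, Dan15] and, for general halfspaces under log-concave marginals, in [DKM26, Zhe26]. The partial learning model of [DKM26] marks uninformative points with a special label. In our setting these points carry random labels and are not marked. The paper [CKMY20] treats misspecified generalized linear models without distributional assumptions, with a benchmark weaker than the Bayes error.

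The closest works technically are [DKK+22] and [DKM26, DIKM26]. From [DKK+22] we take the use of thin slabs, sign-matching polynomials and a random walk over weight vectors. The papers [DKM26, DIKM26] find directions in which the moments of two distributions differ, by dimension reduction and exhaustive search. The running time stated in [DIKM26] is doubly exponential in the degree. Our procedure compares tails and is singly exponential in the degree, which allows polylogarithmic degree.

The transport procedure combines barycentric transport [GRST17], pseudo-expectations [BS14] and Blackwell's approachability argument [Bla56]. The predictor $G$ is obtained by the boosting argument used for multicalibration [HKRR18].

## 2 Preliminaries

We write $a_+=\max(a,0)$ and $a_-=\max(-a,0)$, so that $\mathcal E(h)=\mathbf E[(hb)_-]$. The norm $\|\cdot\|$ is Euclidean, and the norm of a polynomial is that of its coefficient vector. The marginal of $\mathcal D$ is $\mathcal D_{\mathbf x}$. We assume $d\ge2$ and count arithmetic operations on reals at unit cost.

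**Fact 2.1 ([LV07, Section 5]).** *Log-concavity is preserved by linear maps and by conditioning on convex sets. Let $z$ be a real log-concave variable with mean $\mu$ and standard deviation $\sigma>0$. Its density is at most $1/\sigma$, $\Pr[z\le\mu]\ge1/e$, and $\Pr[|z-\mu|\ge s\sigma]\le e^{1-s}$. The function $s\mapsto-\ln\Pr[z\ge s]$ is convex.*

**Fact 2.2.** *Let $\mathbf x$ be isotropic log-concave and $\mathbf g$ standard Gaussian in $\mathbb R^d$. For a universal constant $C$:*

1. *([Kla23] with [GM83].) If $F$ is $1$-Lipschitz, then $\Pr[|F(\mathbf x)-\mathbf EF(\mathbf x)|\ge s]\le C\exp(-s/(C\sqrt{\ln d}))$.*
2. *([BK25, Theorem 1.5 and Corollary 1.6].) If $N:\mathbb R^d\to[0,\infty)$ is convex and positively homogeneous, then $\mathbf E N(\mathbf g)\le C\ln d\cdot\mathbf E N(\mathbf x)$.*

**Fact 2.3 (cf. [DKTZ20, Lemma 3.3]).** *Under the $(\alpha,A)$-Tsybakov condition with $\alpha>0$, every measurable set $S$ satisfies $\mathbf E[|b|\mathbf 1_S]\ge c_{\alpha,A}\,\mathcal D_{\mathbf x}(S)^{1/\alpha}$.*

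To see this, choose $t$ with $At^{\alpha/(1-\alpha)}=\mathcal D_{\mathbf x}(S)/2$. Then $|b|>2t$ on at least half of $S$.

**Normalization.** We may assume that $\zeta\le1/16$ and that $\epsilon$ is smaller than a constant depending on $\zeta$. We whiten the marginal using $\mathrm{poly}(d)$ samples, and then condition on $\|\mathbf x\|\le d/\epsilon$. With probability $0.99$, this discards mass at most $\epsilon^2$ and leaves a log-concave marginal with
$$\|\mathbf E\mathbf x\|\le1,\qquad \tfrac12 I\preceq\mathrm{Cov}(\mathbf x)\preceq2I .$$
Conditioning at most doubles $A$ and $\Delta$, and undoing it adds at most $\epsilon^2$ to the excess risk. In Sections 3 and 4, $\mathcal D$ denotes the normalized distribution. By Fact 2.1, for every unit vector $\mathbf u$,
$$\langle\mathbf u,\mathbf x\rangle\text{ has density at most }2,\qquad\Pr[|\langle\mathbf u,\mathbf x\rangle|\ge s]\le e^{2-s/2}.\tag{1}$$

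**Parameters.** The algorithm guesses an upper bound $\eta$ on $\Delta$. We assume $\epsilon^4/2\le\eta\le\eta_0$, for a sufficiently small constant $\eta_0=\eta_0(\zeta)$. For a sufficiently large $C_0=C_0(\zeta)$, set
$$L=\ln(1/\eta),\qquad\lambda=\lceil C_0\ln(d/\epsilon)\rceil\ge20L,$$
$$\kappa=\lambda^{-6},\qquad\tau=e^{-\lambda^5},\qquad k=\lambda^{35},\qquad B=e^{2\lambda k},\qquad\xi=\frac{\tau}{32B},\qquad\rho=\lambda^{38}.$$
Let $\mathbf m(\mathbf x)$ be the vector of monomials of degree at most $2k$. For $\|\mathbf x\|\le d/\epsilon$ we have $\|\mathbf m(\mathbf x)\|\le(1+\|\mathbf x\|^2)^k\le B$.

## 3 Finding a Direction of Improvement

In this section, $P$ is $\mathcal D$ conditioned on a slab (a region between parallel hyperplanes) of mass at least $\eta^3$. We also write $P$ for its $\mathbf x$-marginal.

Fix an unknown unit vector $\mathbf u$, a threshold $t\ge0$, and a classifier $\tilde f=\pm\,\mathrm{sign}(z-t)$, where $z=\langle\mathbf u,\mathbf x\rangle$. Let $\Phi(s)=-\ln P[z\ge s]$. The *depth* of a point is
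$$U=1-e^{-(\Phi(z)-\Phi(t))}\ \text{ if }z\ge t,\qquad U=0\ \text{ otherwise}.$$
Conditioned on $z\ge t$, the depth is uniform on $[0,1]$. If this event is null, we take $U=0$. Define
$$V_P=\mathbf E_P[|b|U],\qquad\Delta_P=\mathbf E_P[(\tilde fb)_-]+\eta .$$

**Theorem 3.1 (Direction of Improvement).** *There is a procedure* Direction *that takes samples from $P$, runs in expected time $\exp(O(\lambda^{36}))$, and outputs a vector $\mathbf v$ with $\|\mathbf v\|\le\rho$. If $V_P\ge\eta^{-3\zeta}\Delta_P$, then $|\langle\mathbf u,\mathbf v\rangle|\ge\kappa/2$ with probability at least $\tau/12$.*

Section 3.1 provides the polynomials used in the analysis. Section 3.2 gives the transport procedure, and Section 3.3 proves the theorem.

### 3.1 Existence of Low-Degree Test Polynomials

We need a polynomial that is negligible to the left of $0$, at least linear to the right of $1$, and essentially bounded. The bound must not depend on the dimension, because it multiplies the misspecification.

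**Lemma 3.2.** *There is a constant $K=K(\zeta)\ge1$ with the following property. For every $\Lambda\ge K$ and integer $H\ge\Lambda$, there is a univariate polynomial $\psi$ of degree at most $H^5$ such that:*

1. *$\psi\ge0$ on $\mathbb R$, $\psi\le1$ on $[-1,0]$, and $\psi(s)\ge s$ for $s\ge1$.*
2. *If a random variable $Z$ satisfies $\Pr[Z\ge s]\le e^{-\zeta\Lambda s/6}$ for $s\ge8$ and $\Pr[Z\le-s]\le e^{-s/H}$ for $s\ge H^2$, then*
$$\mathbf E\Big[\big((1+|Z|)\,\psi(Z)-K\,\mathbf 1\{Z>0\}\big)_+\Big]\le e^{-\Lambda}.$$

The proof is in Appendix A.1. We take $H=\lambda^7$. We write $\psi$ for the polynomial with $\Lambda=L$, and $\psi_0$ for the one with $\Lambda=\lambda^5$. Both have degree at most $k$. Their error terms in item 2 are $\eta$ and $\tau$, respectively.

Call an affine function $Z(\mathbf x)=\langle\mathbf u',\mathbf x\rangle/W+c$ *admissible with direction $\mathbf u'$* if $\|\mathbf u'\|=1$, $W\ge\kappa$ and $|c|\le\lambda^8$. The absolute values of its coefficients sum to at most $e^\lambda$. A polynomial of degree $k$ that is bounded by $1$ on $[-1,0]$ has coefficients of size $2^{O(k)}$. Hence, for admissible $Z$,
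$$\psi(Z),\quad\psi_0(Z)\quad\text{and}\quad(Z-1)\psi(Z)\quad\text{have norm at most }B\text{ as polynomials in }\mathbf x.\tag{2}$$

### 3.2 Efficiently Detecting a Difference in Tails

Call a distribution on $\mathbb R^d$ *dense* if it is at most $2\eta^{-4}\mathcal D_{\mathbf x}$ as a measure. Let $\mathcal N=N(0,\lambda^{-2}I)$.

**Proposition 3.3 (Transport).** *Let $P_2$ be dense, and let $P_1$ be dense or equal to $\mathcal N$. There is a procedure* Transport$(P_1,P_2)$ *that takes samples from both, runs in time $\exp(O(\lambda^{36}))$, and outputs $\mathbf v$ with $\|\mathbf v\|\le\rho$. For every admissible $Z$ with direction $\mathbf u'$ and each $\Psi\in\{\psi,\psi_0\}$,*
$$\Pr[\langle\mathbf u',\mathbf v\rangle\ge\kappa]\ \ge\ P_1[Z\ge3]-\mathbf E_{P_2}[\Psi(Z)]-\tau .$$

The proof uses the following geometric lemma.

**Lemma 3.4.** *Let $0<\delta<1/2$, and let $\mathcal C$ be a compact convex set with $\mathcal D_{\mathbf x}(\mathcal C)\ge\delta$. Under both $\mathcal D_{\mathbf x}$ and $\mathcal N$, the event $\mathrm{dist}(\mathbf x,\mathcal C)>\lambda\ln(1/\delta)$ has probability at most $\delta$.*

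*Proof.* The function $F=\mathrm{dist}(\cdot,\mathcal C)$ is convex and $1$-Lipschitz. By Fact 2.2(1), there is $r=O(\sqrt{\ln d}\,\ln(1/\delta))$ such that $\mathcal D_{\mathbf x}[|F-\mathbf EF|\ge r]<\delta$. Since $F$ vanishes on $\mathcal C$, we have $\mathbf EF\le r$. Thus $\mathcal D_{\mathbf x}[F>2r]\le\delta$, which proves the first claim.

Let $\bar{\mathbf x}$ and $\Sigma$ be the mean and covariance of $\mathcal D_{\mathbf x}$. Jensen's inequality gives $F(\bar{\mathbf x})\le r$. So the convex body $\{F\le2r\}-\bar{\mathbf x}$ contains the ball of radius $r$ about the origin. Its Minkowski functional $N$ therefore satisfies $N(\mathbf x-\bar{\mathbf x})\le1+F(\mathbf x)/r$, and $\mathbf EN(\mathbf x-\bar{\mathbf x})\le2$.

Fact 2.2(2) gives $\mathbf EN(\Sigma^{1/2}\mathbf g)=O(\ln d)$. Since $\Sigma\succeq I/2$, Jensen's inequality then gives $\mathbf EN(\mathbf g)=O(\ln d)\le\lambda/2$. By Markov's inequality and $\|\bar{\mathbf x}\|\le1$, we have $F(\mathbf g/\lambda)\le2r+1$ with probability at least $1/2$. By Gaussian concentration, with probability at least $1-\delta$,
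$$F(\mathbf g/\lambda)\le2r+1+\sqrt{2\ln(1/\delta)}\le\lambda\ln(1/\delta).\qquad\square$$

*Proof of Proposition 3.3.* A vector $\tilde{\mathbf m}$ indexed by monomials defines a linear functional $\tilde{\mathbf E}$ on polynomials of degree at most $2k$. Let $\mathcal M$ be the convex set of vectors with $\|\tilde{\mathbf m}\|\le B$, $\tilde{\mathbf E}[1]=1$, and $\tilde{\mathbf E}[q^2]\ge0$ for all $q$ of degree at most $k$.

*The procedure.* Compute an empirical estimate $\hat{\boldsymbol\mu}$ of $\boldsymbol\mu=\mathbf E_{P_2}[\mathbf m(\mathbf x)]$ such that $\|\hat{\boldsymbol\mu}-\boldsymbol\mu\|\le\xi$ with probability at least $1-\tau/4$. Set $\mathbf p_0=0$ and $n=\lceil B^2/\xi^2\rceil$. In round $i=1,\dots,n$, draw $\mathbf x_i\sim P_1$ and search for $\tilde{\mathbf m}_i\in\mathcal M$ with
$$\|\tilde{\mathbf E}_i[\mathbf x]-\mathbf x_i\|\le\rho,\qquad\langle\mathbf p_{i-1},\tilde{\mathbf m}_i-\hat{\boldsymbol\mu}\rangle\le3\xi\|\mathbf p_{i-1}\| .\tag{3}$$
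If the search succeeds, set $\mathbf p_i=\mathbf p_{i-1}+\tilde{\mathbf m}_i-\hat{\boldsymbol\mu}$ and $\mathbf v_i=\mathbf x_i-\tilde{\mathbf E}_i[\mathbf x]$. Otherwise set $\mathbf p_i=\mathbf p_{i-1}$ and $\mathbf v_i=0$. Output $\mathbf v_i$ for a uniformly random $i$.

The search is a semidefinite program. Within its affine hull, $\mathcal M$ contains a ball of radius $(dk)^{-O(k)}$ about the moment vector of the uniform distribution on $[-d^{-1/2},d^{-1/2}]^d$. So the ellipsoid method finds a solution of (3), within the stated time, whenever (3) is feasible with $\rho-1$ and $2\xi$ in place of $\rho$ and $3\xi$.

For the analysis, condition on $\hat{\boldsymbol\mu}$ being accurate.

*Rounds rarely fail.* Fix $\mathbf p=\mathbf p_{i-1}$, and let
$$S=\{\mathbf x:\ \|\mathbf x\|\le d/\epsilon,\ \ \langle\mathbf p,\mathbf m(\mathbf x)-\boldsymbol\mu\rangle\le\xi\|\mathbf p\|\}.$$
Under $P_2$, the inner product has mean zero and is at least $-2B\|\mathbf p\|$. Hence $P_2(S)\ge\xi/(3B)$, and $\mathcal D_{\mathbf x}(S)\ge\delta:=\eta^4\xi/(6B)$.

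Every point of $\mathrm{conv}(S)$ is the mean of a distribution on $S$. The moment vector of that distribution lies in $\mathcal M$ and satisfies the second constraint of (3) with $2\xi$. So the round succeeds if $\mathbf x_i$ is within $\rho-1$ of $\mathrm{conv}(S)$. We have $\lambda\ln(1/\delta)\le5\lambda^{37}\le\rho-1$. By Lemma 3.4, the round fails with probability at most $2\eta^{-4}\delta\le\tau/4$.

*The moments match.* In every round,
$$\|\mathbf p_i\|^2\le\|\mathbf p_{i-1}\|^2+6\xi\|\mathbf p_{i-1}\|+4B^2 .$$
So $M=\max_i\|\mathbf p_i\|$ satisfies $M^2\le6\xi nM+4\xi^2n^2$, which gives $M\le7\xi n$. If $I$ is the set of successful rounds, it follows that $\|\sum_{i\in I}(\tilde{\mathbf m}_i-\boldsymbol\mu)\|\le8\xi n$. By (2) and $\Psi\ge0$,
$$\frac1n\sum_{i\in I}\tilde{\mathbf E}_i[\Psi(Z)]\le\mathbf E_{P_2}[\Psi(Z)]+\frac\tau4 .\tag{4}$$

*Points in the tail move.* The univariate polynomials $\Psi(s)$ and $\Psi(s)-s+1$ are nonnegative, so they are sums of squares. Therefore
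$$\tilde{\mathbf E}_i[\Psi(Z)]\ge0,\qquad Z(\tilde{\mathbf E}_i[\mathbf x])=\tilde{\mathbf E}_i[Z]\le1+\tilde{\mathbf E}_i[\Psi(Z)] .$$
By the first inequality, the fraction of rounds that succeed and have $\tilde{\mathbf E}_i[\Psi(Z)]>1$ is at most the right side of (4). In any other successful round with $Z(\mathbf x_i)\ge3$, the second inequality gives $\langle\mathbf u',\mathbf v_i\rangle\ge W\ge\kappa$. Subtracting the probabilities of the exceptional events proves the proposition. $\square$

### 3.3 Proof of Theorem 3.1

We first turn the labels into two distributions. The following lemma is proved in Appendix A.2.

**Lemma 3.5.** *In time $\exp(O(\lambda^{36}))$ one can compute a function $G:\mathbb R^d\to[-1,1]$, which can be evaluated in the same time, such that with probability at least $1/2$,*
$$\big\|\mathbf E_P[(b-G)\,\mathbf 1_S\,\mathbf m(\mathbf x)]\big\|\le\xi\qquad\text{for both }S=\{G\ge0\}\text{ and }S=\{G<0\}.\tag{5}$$

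Let $\pi_\pm=\mathbf E_P[G_\pm+\eta]\in[\eta,2]$. Let $P_\pm$ have density $(G_\pm+\eta)/\pi_\pm$ with respect to $P$. The distributions $P$, $P_+$ and $P_-$ are dense, and $P_\pm$ can be sampled by rejection from $P$.

Direction computes $G$ and then returns one of the following six vectors, chosen uniformly:

- an empirical mean of $P$, accurate to $\kappa/2$ with probability at least $1/2$ (replaced by $0$ if its norm exceeds $\rho$);
- Transport$(\mathcal N,P)$;
- Transport$(P,P_+)$ or Transport$(P,P_-)$;
- Transport$(P_+,P)$ or Transport$(P_-,P)$.

By (1), the mass of the slab, and $\lambda\ge20L$,
$$P[|z|\ge s]\le e^{-s/4}\qquad\text{for }s\ge\lambda .\tag{6}$$
The same bound holds in every direction, so $\|\mathbf E_P\mathbf x\|\le2\lambda$. If $|\mathbf E_Pz|\ge\kappa$, the first option therefore succeeds. From now on assume $|\mathbf E_Pz|<\kappa$, and fix any $G$ satisfying (5).

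A *witness* consists of one of the five pairs $(P_1,P_2)$ above, an admissible $Z$ with direction $\pm\mathbf u$, and $\Psi\in\{\psi,\psi_0\}$, such that
$$P_1[Z\ge3]\ge\mathbf E_{P_2}[\Psi(Z)]+2\tau .$$
If a witness exists for every such $G$, Proposition 3.3 gives success probability at least $\frac12\cdot\frac16\cdot\tau$. So suppose that $V_P\ge\eta^{-3\zeta}\Delta_P$ and that there is no witness. We derive a contradiction.

The argument is symmetric under negating $b$ and $G$, so we take $\tilde f=\mathrm{sign}(z-t)$. Let $\gamma=P[z\ge t]$. Since $\gamma\ge V_P\ge\eta$, (6) gives $t<\lambda$.

We will apply Lemma 3.2(2), under $P$, only to variables $Z=(\pm z-t')/W+c$ with $t'\le2\lambda$, $W\ge\kappa$ and $c\ge0$. For $s\ge H^2$, (6) gives $P[Z\le-s]\le e^{-s\kappa/8}\le e^{-s/H}$. So only the right-tail hypothesis needs to be checked.

**Step 1: the marginal has no sharp edge.** We claim that neither $z'=z$ nor $z'=-z$ satisfies
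$$P[z'\ge s]\le e^{-s/(6\kappa)}\qquad\text{for all }s\ge2\lambda .\tag{7}$$
Otherwise, Lemma 3.2 applies to $\psi_0$ and $Z=(z'-2\lambda)/\lambda$, and gives $\mathbf E_P[\psi_0(Z)]\le KP[Z>0]+\tau\le2\tau$. On the other hand,
$$\mathcal N[Z\ge3]=\Pr[N(0,1)\ge5\lambda^2]\ge e^{-13\lambda^4}\ge4\tau .$$
This would be a witness, so the claim holds.

It follows that $\gamma\le0.9$. Indeed, if $\gamma>0.9$, then $P[z<0]<0.1$. By Fact 2.1, the mean of $z$ is then at least a quarter of its standard deviation. The standard deviation is thus below $4\kappa$, and the tail bound of Fact 2.1 implies (7).

Choose $W>0$ with $\Phi(t+3W)=\Phi(t)+\zeta L$. Convexity gives $\Phi(s)\ge\zeta L(s-t)/(3W)$ for $s\ge t+3W$. Since $\zeta L\ge1$ and $t<\lambda$, the inequality $W<\kappa$ would imply (7). Hence $W\ge\kappa$. Set $Z=(z-t)/W$. By convexity again,
$$P[Z\ge3]=\gamma\eta^{\zeta},\qquad P[Z\ge-4]\le\gamma\eta^{-4\zeta/3},\qquad P[Z\ge s]\le e^{-\zeta Ls/3}\ \text{ for }s\ge3.\tag{8}$$
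In particular, $Z$, $Z+1$ and $Z+4$ are admissible and satisfy the hypotheses of Lemma 3.2(2) with $\Lambda=L$.

The same construction for $(-z,-t)$ gives an admissible $Z'=(t-z)/W'$ that satisfies these hypotheses, with $P[Z'\ge3]=(1-\gamma)\eta^\zeta$.

**Step 2: both parts of $G$ have small mass.** By (2), (5) and Lemma 3.2,
$$\mathbf E_P[G_-\psi(Z)]\le\mathbf E_P[b_-\psi(Z)]+\tau\le K\,\mathbf E_P[b_-\mathbf 1\{Z>0\}]+\eta+\tau .$$
On $\{Z>0\}$ we have $b_-=(\tilde fb)_-$. Also $\mathbf E_P[\psi(Z)]\le K+1$. Therefore
$$\pi_-\,\mathbf E_{P_-}[\psi(Z)]\le K\Delta_P+2\eta+\tau .$$
The pair $(P,P_-)$ gives no witness, so $\gamma\eta^\zeta\le\mathbf E_{P_-}[\psi(Z)]+2\tau$. Multiplying by $\pi_-$ gives the first inequality below. The second follows in the same way from $(P,P_+)$, $Z'$ and $1-\gamma\ge0.1$:
$$\pi_-\gamma\le4K\eta^{-\zeta}\Delta_P,\qquad\pi_+\le40K\eta^{-\zeta}\Delta_P .\tag{9}$$

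**Step 3: the negative part is not concentrated in the tail.** The pair $(P_-,P)$ gives no witness with $Z+4$. By Lemma 3.2 and (8),
$$P_-[Z\ge-1]\le\mathbf E_P[\psi(Z+4)]+2\tau\le K\gamma\eta^{-4\zeta/3}+2\eta .$$
Combining this with (9),
$$\mathbf E_P\big[|G|\,\mathbf 1\{Z\ge-1\}\big]\le\pi_++\pi_-P_-[Z\ge-1]\le48K^2\eta^{-7\zeta/3}\Delta_P .\tag{10}$$

**Step 4: a sign-matching polynomial.** Let $\varphi=Z\,\psi(Z+1)$. Then $\tilde f\varphi\ge0$ everywhere, and $\varphi\ge Z$ when $Z\ge0$. By Lemma 3.2, $|\varphi|$ is at most $K\mathbf 1\{Z>-1\}$ plus a nonnegative function of mean at most $\eta$. Using (2), (5) and (10),
$$\mathbf E_P[b\varphi]\le\mathbf E_P[G\varphi]+\tau\le50K^3\eta^{-7\zeta/3}\Delta_P .$$

For $0\le Z\le3$, convexity gives $U\le\Phi(z)-\Phi(t)\le\zeta LZ/3$. Since $U\le1$, we get $U\le L|\varphi|$ everywhere. Hence
$$\mathbf E_P[b\varphi]=\mathbf E_P[|b||\varphi|]-2\,\mathbf E_P[(\tilde fb)_-|\varphi|]\ge V_P/L-2K\Delta_P .$$
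Together, these bounds give $V_P\le52K^3L\,\eta^{-7\zeta/3}\Delta_P$. For $\eta\le\eta_0$ this is less than $\eta^{-3\zeta}\Delta_P$, a contradiction. $\square$

## 4 Learning a Near-Optimal Halfspace via a Random Walk

In this section we prove Theorem 1.2. Suppose $\eta>\Delta$, and fix $f=\mathrm{sign}(\langle\mathbf w^*,\mathbf x\rangle+t^*)$ with $\|\mathbf w^*\|=1$ and $\mathcal E(f)\le\eta$.

Let $\mathbf w$ be a unit vector at angle $\theta\le\pi/2$ from $\mathbf w^*$. Write $\mathbf w^*=\cos\theta\,\mathbf w+\sin\theta\,\mathbf u$ with a unit vector $\mathbf u\perp\mathbf w$, and set
$$h_{\mathbf w}=\mathrm{sign}(\cos\theta\,\langle\mathbf w,\mathbf x\rangle+t^*).$$

Consider the slabs $S_i=\{i\eta\le\langle\mathbf w,\mathbf x\rangle<(i+1)\eta\}$ for $i\in\mathbb Z$. A slab is *central* if it meets $\{|\langle\mathbf w,\mathbf x\rangle|\le4L\}$. It is *heavy* if it is central and has mass at least $\eta^3$. There are at most $\eta^{-2}$ central slabs. By (1), the slabs that are not heavy have total mass at most $2\eta$.

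Suppose $\theta>0$. Let $a_i=i\eta\cos\theta+t^*$, and define on $S_i$
$$\tilde f=\mathrm{sign}(a_i+\sin\theta\,\langle\mathbf u,\mathbf x\rangle),\qquad\tilde h=\mathrm{sign}(a_i).$$
Put $\sigma_i=-\mathrm{sign}(a_i)$ and $t_i=|a_i|/\sin\theta$. Up to null sets, $\tilde f=\sigma_i\,\mathrm{sign}(\langle\sigma_i\mathbf u,\mathbf x\rangle-t_i)$ on $S_i$, and $\tilde f\ne\tilde h$ exactly where $\langle\sigma_i\mathbf u,\mathbf x\rangle\ge t_i$.

Each heavy slab is thus an instance of the setting of Section 3. Call it *informative* if $V_P\ge\eta^{-3\zeta}\Delta_P$. Call $\mathbf w$ *good* if $\theta<\eta$ or no heavy slab is informative.

**Lemma 4.1.** *If $\mathbf w$ is good and $\mathcal D$ satisfies the $(\alpha,A)$-Tsybakov condition, then $\mathcal E(h_{\mathbf w})\le C_{\alpha,A}\,\eta^{\frac{1+\alpha}2-3\zeta}$.*

*Proof.* Suppose first that $\theta<\eta$. If $h_{\mathbf w}\ne f$ at $\mathbf x$, then $|\langle\mathbf u,\mathbf x\rangle|>4L$ or $|\langle\mathbf w^*,\mathbf x\rangle+t^*|\le4L\eta$. By (1), $\mathcal E(h_{\mathbf w})\le18L\eta\le\eta^{1-3\zeta}$.

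Now suppose that no heavy slab is informative. The functions $\tilde f$ and $f$ differ only where $|\langle\mathbf w^*,\mathbf x\rangle+t^*|\le\eta$, so $\mathcal E(\tilde f)\le5\eta$. The functions $\tilde h$ and $h_{\mathbf w}$ differ on at most one slab, which has mass at most $2\eta$. Let $R$ be the part of $\{\tilde f\ne\tilde h\}$ that lies in heavy slabs. Then
$$\mathcal E(h_{\mathbf w})\le9\eta+\mathbf E[|b|\mathbf 1_R].\tag{11}$$

Let $\Gamma=\mathcal D_{\mathbf x}(R)$. Define the depth $U$ separately in each heavy slab, and set it to zero elsewhere. Conditioned on $R$, it is uniform on $[0,1]$. Summing over the heavy slabs,
$$V:=\mathbf E[|b|U]\le\eta^{-3\zeta}\big(\mathcal E(\tilde f)+\eta\big)\le6\eta^{1-3\zeta}.$$
For any $s>0$, splitting $R$ at $U=s$ gives $\mathbf E[|b|\mathbf 1_R]\le s\Gamma+V/s$. Optimizing over $s$ gives $\mathbf E[|b|\mathbf 1_R]\le2\sqrt{\Gamma V}$.

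If $\alpha>0$, Fact 2.3 applied to $R\cap\{U\ge1/2\}$ gives $2V\ge c_{\alpha,A}(\Gamma/2)^{1/\alpha}$. So $\Gamma=O_{\alpha,A}(V^\alpha)$, and this is trivially true for $\alpha=0$. Hence $\mathbf E[|b|\mathbf 1_R]=O_{\alpha,A}(V^{(1+\alpha)/2})$, and (11) completes the proof. $\square$

**Algorithm 1: Learning Halfspaces with Misspecified Tsybakov Noise**

1. Normalize the distribution as in Section 2, and set $T=\lambda^{90}$.
2. For each power of two $\eta\in[\epsilon^4/2,\eta_0]$, perform $\lceil10\tau^{-2T}\rceil$ independent walks. A walk starts at $\mathbf w=\pm\mathbf e_1$, with a random sign, and repeats the following $T$ times.
   - (a) Pick a uniformly random central slab for $\mathbf w$. Run Direction on it, using rejection sampling, to get $\mathbf v$. If this takes more than $\exp(\lambda^{40})$ steps, stop the call and set $\mathbf v=0$.
   - (b) Let $\mathbf v'$ be the projection of $\mathbf v$ onto $\mathbf w^\perp$, multiplied by a random sign.
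   - (c) Pick $j\in\{0,\dots,\lambda\}$ uniformly, and let $a=2^{-j}\kappa/(4\rho^2)$.
   - (d) Set $\mathbf w\leftarrow(\mathbf w+a\mathbf v')/\|\mathbf w+a\mathbf v'\|$.
3. Draw $O(d/\epsilon^2)$ fresh examples. Among all visited vectors $\mathbf w$ and all thresholds $t$, return the halfspace $\mathrm{sign}(\langle\mathbf w,\mathbf x\rangle+t)$ with the smallest empirical error.

**Lemma 4.2.** *Suppose $\theta\le\pi/2$ and $\mathbf w$ is not good. With probability at least $\tau^2$, one step of the walk multiplies $1-\cos\theta$ by at most $1-\kappa^2/(32\rho^2)$.*

*Proof.* An informative slab is chosen with probability at least $\eta^2$. On a heavy slab the expected time of step (a) is $\exp(O(\lambda^{36}))$, so the time limit is exceeded with probability at most $\tau/24$. Since $\theta\ge\eta$, some value of $j$ satisfies $\frac12\sin\theta<2^{-j}\le\sin\theta$. By Theorem 3.1, we choose this $j$ and obtain $\langle\mathbf u,\mathbf v'\rangle\ge\kappa/2$ with probability at least
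$$\eta^2\cdot\frac\tau{24}\cdot\frac12\cdot\frac1{\lambda+1}\ge\tau^2 .$$
In that event, the new cosine is at least
$$\frac{\cos\theta+\frac12a\kappa\sin\theta}{\sqrt{1+a^2\rho^2}}\ \ge\ \cos\theta+\tfrac12a\kappa\sin\theta-a^2\rho^2\ \ge\ \cos\theta+\frac{\kappa^2\sin^2\theta}{32\rho^2}.$$
Finally, $\sin^2\theta\ge1-\cos\theta$ for $\theta\le\pi/2$. $\square$

*Proof of Theorem 1.2.* The running time of Algorithm 1 is $\exp(O(\lambda^{95}))$.

Let $\eta$ be the smallest power of two that is greater than $\max(\Delta,\epsilon^4/2)$. If $\eta>\eta_0$, then $\Delta\ge\eta_0/2$, and the guarantee is trivial for a large enough constant. So assume $\eta\le\eta_0$.

A walk starts with $\theta\le\pi/2$ with probability at least $1/2$. After $T$ consecutive contractions as in Lemma 4.2, we would have $1-\cos\theta\le e^{-\lambda^2/32}$, and hence $\theta<\eta$. So each walk visits a good vector with probability at least $\tau^{2T}/2$. Some walk does so with probability at least $0.99$.

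By uniform convergence for halfspaces, Step 3 loses at most $\epsilon/4$ with probability $0.99$. By Lemma 4.1, the excess risk of the output under the original distribution is at most
$$C_{\alpha,A}\,\eta^{\frac{1+\alpha}2-3\zeta}+\epsilon/4+\epsilon^2 .$$
If $\eta\le2\Delta$, the first term is $O(\Delta^{(1+\alpha)/2-3\zeta})$. Otherwise $\eta\le\epsilon^4$. In that case we apply Lemma 4.1 with $(\alpha,A)=(0,1)$, and the first term becomes $O(\epsilon^{5/4})\le\epsilon/2$. Replacing $\zeta$ by $\zeta/3$ completes the proof. $\square$

**Remark 4.3 (Corrupted Labels).** Suppose $\mathcal D$ is obtained from an $(\alpha,A)$-Tsybakov distribution with $\Delta=0$ by changing the label on an event of probability $\nu$. After normalization, this changes $b$ by at most $4\nu$ in $L_1$. Run the analysis with $\eta>4\nu$. Then $\mathcal E(f)\le\eta$, and Fact 2.3 holds up to an additive $\eta$. Its only use, in Lemma 4.1, now gives $\Gamma=O((V+\eta)^\alpha)$. The output therefore has excess risk $O(\nu^{(1+\alpha)/2-\zeta})+\epsilon$.

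## 5 Hardness of Improving the Exponent

In this section we prove Theorem 1.3. Its parameters are independent of those in Section 2.

**Definition 5.1 (Continuous LWE [BRST21]).** Let $\omega_0=\sqrt{8\pi n}$ and $\beta>0$. We are given independent samples $(\mathbf x',\phi)$ with $\mathbf x'\sim N(0,I_n)$. The task is to distinguish two cases with constant advantage:

- *Planted:* $\phi=\omega_0\langle\mathbf v,\mathbf x'\rangle+N(0,\beta^2)\bmod2\pi$, for a hidden uniformly random unit vector $\mathbf v$.
- *Null:* $\phi$ is uniform on $[0,2\pi)$ and independent of $\mathbf x'$.

This is the problem of [BRST21] with their frequency parameter equal to $2\sqrt n$, after rescaling. For inverse-polynomial $\beta$, they give a quantum reduction to it from approximating worst-case lattice problems within polynomial factors. No subexponential time algorithm is known for it.

### 5.1 The Hard Distributions

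We may assume $\zeta\le(1-\alpha)/2$. Let $d=n+1$ be large, and write $\mathbf x=(s,\mathbf x')\sim N(0,I_d)$. Set
$$a=\frac\alpha{1-\alpha},\qquad\delta=n^{-6/\zeta},\qquad\ell=\ln(1/\delta),\qquad\theta=\delta^{2a},\qquad\beta=\delta^3,\qquad\epsilon=\theta\delta^2 .$$
The band $\mathcal B=\{|s|\le\theta\}$ has mass at most $\theta$. For a unit vector $\mathbf v\in\mathbb R^n$, let $z=\langle\mathbf v,\mathbf x'\rangle+\ell s/\theta$.

Define a random integer $J\ge0$ as follows. Draw $\omega>0$ with density $\delta^2\omega e^{-\delta^2\omega^2/2}$. If $\omega>\ell/\delta$, set $J=0$. Otherwise round $\omega$ at random, without bias, to one of its two neighbors in $\{\omega_0\sqrt j:j=0,1,\dots\}$, and call the result $\omega_0\sqrt J$. Note that $J\le\ell^2/\delta^2+1$.

Let $\mathcal D_{\mathbf v}$ have Gaussian marginal and conditional label mean
$$b_{\mathbf v}(\mathbf x)=\begin{cases}\mathbf E_J\big[e^{-J\beta^2/2}\sin(\omega_0\sqrt J\,z)\big],&\mathbf x\in\mathcal B,\\ \mathrm{sign}(s),&\mathbf x\notin\mathcal B.\end{cases}$$
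Let $\mathcal D_0$ be the same distribution, except that labels in $\mathcal B$ are uniformly random.

**Lemma 5.2.** *Under $\mathcal D_{\mathbf v}$, the halfspace $\mathrm{sign}(z)$ has excess risk $o(\theta\delta^{2-\zeta/2})$, and $\mathbf E[|b_{\mathbf v}|\mathbf 1_{\mathcal B}]=\Omega(\theta\delta/\ell)$.*

*Proof.* Integration by parts gives
$$F(z):=\mathbf E_\omega[\sin(\omega z)]=z\int_0^\infty e^{-\delta^2\omega^2/2}\cos(\omega z)\,d\omega=\sqrt{\frac\pi2}\;\frac z\delta\;e^{-z^2/(2\delta^2)} .$$
We compare $b_{\mathbf v}$ with $F$ on $\mathcal B$. There are three sources of error.

- The truncation at $\ell/\delta$ costs at most $2e^{-\ell^2/2}\le\delta^2$.
- The factor $e^{-J\beta^2/2}$ costs at most $J\beta^2/2\le\delta^2$.
- The gap $g$ between the two neighbors of $\omega$ is at most $\min(\omega_0,\omega_0^2/\omega)$, so $\mathbf E[g^2]=O(\delta^2\omega_0^4\ell)$. Unbiased rounding is linear interpolation, so it changes $\sin(\omega z)$ by at most $g^2z^2/8$.

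Since $\mathbf E[z^2\mid\mathcal B]\le1+\ell^2$ and $n^2=\delta^{-\zeta/3}$, we obtain
$$\mathbf E\big[|b_{\mathbf v}-F(z)|\,\mathbf 1_{\mathcal B}\big]=O(\theta\delta^2n^2\ell^3)=o(\theta\delta^{2-\zeta/2}).\tag{12}$$
As $F(z)$ has the sign of $z$, this bounds the excess risk of $\mathrm{sign}(z)$ inside $\mathcal B$. Outside $\mathcal B$, a mistake requires $|\langle\mathbf v,\mathbf x'\rangle|\ge\ell$. This has probability at most $2e^{-\ell^2/2}=o(\theta\delta^2)$.

For the second claim, fix $\mathbf x'$ with $|\langle\mathbf v,\mathbf x'\rangle|\le1$. The values of $s$ for which $z\in[\delta,2\delta]$ form an interval of length $\theta\delta/\ell$ inside $[-\theta,\theta]$. On this interval $F(z)=\Omega(1)$. The claim now follows from (12). $\square$

To enforce the Tsybakov condition, we perturb $b_{\mathbf v}$ in a way that a learner cannot detect. Partition $[-\theta,\theta]$ into finitely many intervals $I$ of Gaussian mass at most $\iota$. The parameter $\iota>0$ appears only in the analysis and can be arbitrarily small. Draw independent uniform values $r_I\in[-1,1]$, and set
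$$\hat b_{\mathbf v}(\mathbf x)=\begin{cases}\delta^2\,\mathrm{sign}\big(b_{\mathbf v}(\mathbf x)-\delta^2r_I\big),&s\in I\text{ and }|b_{\mathbf v}(\mathbf x)|<\delta^2,\\ b_{\mathbf v}(\mathbf x),&\text{otherwise}.\end{cases}$$
Let $\hat{\mathcal D}_{\mathbf v}$ be the corresponding distribution. The average of $\hat b_{\mathbf v}(\mathbf x)$ over the $r_I$ is exactly $b_{\mathbf v}(\mathbf x)$.

**Lemma 5.3.** *For every choice of the $r_I$, the distribution $\hat{\mathcal D}_{\mathbf v}$ satisfies the $(\alpha,2^a)$-Tsybakov condition. If $h$ satisfies $\mathcal E(h)\le C\Delta^{(1+\alpha)/2+\zeta}+\epsilon$ under $\hat{\mathcal D}_{\mathbf v}$, then $\mathbf E[h\,b_{\mathbf v}\mathbf 1_{\mathcal B}]\ge2\epsilon$.*

*Proof.* We have $|\hat b_{\mathbf v}|\ge\delta^2$ on $\mathcal B$ and $|\hat b_{\mathbf v}|=1$ elsewhere. So $\Pr[|\hat b_{\mathbf v}|\le2t]$ is zero for $2t<\delta^2$, and is at most $\theta\le(2t)^a$ for $\delta^2\le2t<1$. For $2t=1$ the condition is trivial.

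Replacing $b_{\mathbf v}$ by $\hat b_{\mathbf v}$ changes every excess risk by at most $2\theta\delta^2$. Lemma 5.2 therefore gives $\Delta\le\theta\delta^{2-\zeta/2}$. Since $(\theta\delta^2)^{(1+\alpha)/2}=\theta\delta$, we get
$$\Delta^{(1+\alpha)/2+\zeta}\le\theta\delta\cdot\delta^{2\zeta}\cdot\delta^{-\zeta/2}=o(\theta\delta/\ell).$$
So $h$ has excess risk $o(\theta\delta/\ell)$ under $\mathcal D_{\mathbf v}$ as well. By Lemma 5.2,
$$\mathbf E[h\,b_{\mathbf v}\mathbf 1_{\mathcal B}]\ge\mathbf E[|b_{\mathbf v}|\mathbf 1_{\mathcal B}]-2\,\mathbf E[(hb_{\mathbf v})_-]=\Omega(\theta\delta/\ell)\ge2\epsilon .\qquad\square$$

### 5.2 Proof of Theorem 1.3

**Reduction from Continuous LWE.** To generate one example, draw $s\sim N(0,1)$ and $J$.

- If $|s|>\theta$, draw a fresh Gaussian $\mathbf x'$ and set $y=\mathrm{sign}(s)$.
- If $|s|\le\theta$ and $J=0$, draw a fresh Gaussian $\mathbf x'$ and a uniform label.
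- Otherwise, take $J$ input samples $(\mathbf x'_i,\phi_i)$ and set $\mathbf x'=\sum_i\mathbf x'_i/\sqrt J$. Draw $y\in\{\pm1\}$ with mean $\sin\big(\sum_i\phi_i+\omega_0\sqrt J\,\ell s/\theta\big)$.

The vector $\mathbf x'$ is standard Gaussian and independent of $(s,J)$. In the planted case, the argument of the sine equals $\omega_0\sqrt J\,z+N(0,J\beta^2)$ modulo $2\pi$, so the example has law $\mathcal D_{\mathbf v}$. In the null case it has law $\mathcal D_0$. Each example costs $\mathrm{poly}(n)$ time.

Run the learner on these examples for at most $T$ steps to get $h$. Estimate $\mathbf E[y\,h(\mathbf x)\mathbf 1_{\mathcal B}]$ to within $\epsilon/2$, with probability $0.99$, on fresh examples. Answer "planted" if the estimate is at least $\epsilon$. In the null case this expectation is zero.

In the planted case, compare $T$ examples from $\mathcal D_{\mathbf v}$ with $T$ examples from a random $\hat{\mathcal D}_{\mathbf v}$. Their laws agree unless two examples fall in the same interval $I$, which has probability at most $T^2\iota$. Letting $\iota\to0$, Lemma 5.3 shows that the expectation is at least $2\epsilon$ with probability at least $2/3$. This proves item 2.

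**The SQ lower bound.** An SQ algorithm submits functions $q(\mathbf x,y)\in[-1,1]$ and receives their expectations up to a tolerance $\tau$. We use the standard near-orthogonality argument [BFJ+94].

For a small constant $c>0$, take $2^{cn}$ unit vectors with pairwise inner products at most $1/2$ in absolute value. Let $g_{\mathbf v}=b_{\mathbf v}\mathbf 1_{\mathcal B}$. For distinct $\mathbf v,\mathbf v'$ in this family and $\omega,\omega'\ge\omega_0$, we have $\|\omega\mathbf v\pm\omega'\mathbf v'\|\ge\omega_0$. So, for any phases $c_1,c_2$,
$$\big|\mathbf E[\sin(\omega\langle\mathbf v,\mathbf x'\rangle+c_1)\sin(\omega'\langle\mathbf v',\mathbf x'\rangle+c_2)]\big|\le e^{-\omega_0^2/2}\le e^{-n}.$$
The term $J=0$ contributes nothing to $g_{\mathbf v}$. Hence $|\mathbf E[g_{\mathbf v}g_{\mathbf v'}]|\le e^{-n}$, and the Gram matrix of the $g_{\mathbf v}$ has operator norm at most $2$. Consequently,
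$$\sum_{\mathbf v}\mathbf E[\bar q\,g_{\mathbf v}]^2\le2\qquad\text{for every }\bar q:\mathbb R^d\to[-1,1].\tag{13}$$

Suppose the number of queries and $1/\tau$ are both at most $2^{cn/4}$. Answer every query with its expectation under $\mathcal D_0$, and choose $\mathbf v$ and the $r_I$ at random. For a query $q$,
$$\mathbf E_{\mathcal D_{\mathbf v}}[q]-\mathbf E_{\mathcal D_0}[q]=\mathbf E[\bar q\,g_{\mathbf v}],\qquad\text{where }\bar q(\mathbf x)=\tfrac12\big(q(\mathbf x,1)-q(\mathbf x,-1)\big).$$
By (13), this exceeds $\tau/2$ in absolute value with probability at most $8\tau^{-2}2^{-cn}$. The difference $\mathbf E_{\hat{\mathcal D}_{\mathbf v}}[q]-\mathbf E_{\mathcal D_{\mathbf v}}[q]$ is a sum of independent mean-zero terms, one for each interval, and has variance at most $\iota$.

For small enough $\iota$, all the answers are therefore valid for $\hat{\mathcal D}_{\mathbf v}$ with probability $1-o(1)$. The output $h$ is independent of $\mathbf v$, so (13) gives $\mathbf E[hg_{\mathbf v}]<2\epsilon$ with probability $1-o(1)$. By Lemma 5.3, the learner fails with probability $1-o(1)$ on some $\hat{\mathcal D}_{\mathbf v}$. This proves item 1. $\square$

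## References

- [ABL17] P. Awasthi, M.-F. Balcan, P. Long. The power of localization for efficiently learning linear separators with noise. *J. ACM*, 2017.
- [BBL05] S. Boucheron, O. Bousquet, G. Lugosi. Theory of classification: a survey of some recent advances. *ESAIM Probab. Stat.*, 2005.
- [BFJ+94] A. Blum, M. Furst, J. Jackson, M. Kearns, Y. Mansour, S. Rudich. Weakly learning DNF and characterizing statistical query learning using Fourier analysis. *STOC*, 1994.
- [BK25] P. Bizeul, B. Klartag. Distances between non-symmetric convex bodies: optimal bounds up to polylog. arXiv:2510.20511.
- [Bla56] D. Blackwell. An analog of the minimax theorem for vector payoffs. *Pacific J. Math.*, 1956.
- [BNRW07] H. Buhrman, I. Newman, H. Röhrig, R. de Wolf. Robust polynomials and quantum algorithms. *Theory Comput. Syst.*, 2007.
- [BRST21] J. Bruna, O. Regev, M. J. Song, Y. Tang. Continuous LWE. *STOC*, 2021.
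- [BS14] B. Barak, D. Steurer. Sum-of-squares proofs and the quest toward optimal algorithms. *Proc. ICM*, 2014.
- [CKMY20] S. Chen, F. Koehler, A. Moitra, M. Yau. Classification under misspecification: halfspaces, generalized linear models, and evolvability. *NeurIPS*, 2020.
- [Dan15] A. Daniely. A PTAS for agnostically learning halfspaces. *COLT*, 2015.
- [DIKM26] I. Diakonikolas, G. Iakovidis, D. Kane, M. Ma. Gaussian partitioning for reliable learning of multi-index models. arXiv:2611.05264.
- [DKK+20] I. Diakonikolas, D. Kane, V. Kontonis, C. Tzamos, N. Zarifis. A polynomial time algorithm for learning halfspaces with Tsybakov noise. arXiv:2010.01705.
- [DKK+22] I. Diakonikolas, D. Kane, V. Kontonis, C. Tzamos, N. Zarifis. Learning general halfspaces with general Massart noise under the Gaussian distribution. *STOC*, 2022.
- [DKM26] I. Diakonikolas, D. Kane, M. Ma. Robust learning of multi-index models under logconcave distributions via weak partial learners. arXiv:2610.41961.
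- [DKPZ21] I. Diakonikolas, D. Kane, T. Pittas, N. Zarifis. The optimality of polynomial regression for agnostic learning under Gaussian marginals in the SQ model. *COLT*, 2021.
- [DKR23] I. Diakonikolas, D. Kane, L. Ren. Near-optimal cryptographic hardness of agnostically learning halfspaces and ReLU regression under Gaussian marginals. *ICML*, 2023.
- [DKTZ20] I. Diakonikolas, V. Kontonis, C. Tzamos, N. Zarifis. Learning halfspaces with Tsybakov noise. arXiv:2006.06467.
- [GM83] M. Gromov, V. Milman. A topological application of the isoperimetric inequality. *Amer. J. Math.*, 1983.
- [GRST17] N. Gozlan, C. Roberto, P.-M. Samson, P. Tetali. Kantorovich duality for general transport costs and applications. *J. Funct. Anal.*, 2017.
- [HKRR18] Ú. Hébert-Johnson, M. Kim, O. Reingold, G. Rothblum. Multicalibration: calibration for the (computationally-identifiable) masses. *ICML*, 2018.
- [KKMS08] A. Kalai, A. Klivans, Y. Mansour, R. Servedio. Agnostically learning halfspaces. *SIAM J. Comput.*, 2008.
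- [Kla23] B. Klartag. Logarithmic bounds for isoperimetry and slices of convex sets. *Ars Inveniendi Analytica*, 2023.
- [LV07] L. Lovász, S. Vempala. The geometry of logconcave functions and sampling algorithms. *Random Structures Algorithms*, 2007.
- [MN06] P. Massart, É. Nédélec. Risk bounds for statistical learning. *Ann. Statist.*, 2006.
- [MT99] E. Mammen, A. Tsybakov. Smooth discrimination analysis. *Ann. Statist.*, 1999.
- [SV14] S. Sachdeva, N. Vishnoi. Faster algorithms via approximation theory. *Found. Trends Theor. Comput. Sci.*, 2014.
- [Tie23] S. Tiegel. Hardness of agnostically learning halfspaces from worst-case lattice problems. *COLT*, 2023.
- [Tsy04] A. Tsybakov. Optimal aggregation of classifiers in statistical learning. *Ann. Statist.*, 2004.
- [Zhe26] Z. Zheng. Proper agnostic learning of affine halfspaces under log-concave marginals. arXiv:2611.04344.

## A Omitted Proofs

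### A.1 Proof of Lemma 3.2

We build a constant-accuracy approximation to a step function that decays on the left and grows slowly on the right, and then amplify it. Notation in this proof is local. "Large" means larger than a constant depending only on $\zeta$, which we ensure by the choice of $K$.

**A fixed polynomial.** Let $a=\zeta/200$. Choose $M\ge16/a$ with $e^{-aM/2}\le a/40$, and let $\chi(s)=\min(1,s_+)$.

The functions $s^je^{-a|s|/2}$ span a dense subspace of $C_0(\mathbb R)$. This classical fact follows from the Hahn–Banach theorem. Indeed, if a finite signed measure $\mu$ annihilates these functions, then the Fourier transform of $e^{-a|s|/2}\mu$ is analytic in a strip and has all derivatives zero at the origin, so $\mu=0$. Hence there is a polynomial $Q$, depending only on $\zeta$, such that
$$|Q(s)-\chi(s)e^{-as}|\le\tfrac a{80}\,e^{-2aM}\,e^{a|s|/2}\qquad\text{for all }s\in\mathbb R.\tag{14}$$

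**A low-degree exponential.** We use the truncated Chebyshev expansion of [SV14]. Let $n=H^6$, and let $S$ be a sum of $n$ independent random signs. The Chebyshev recurrence gives $\mathbf E[T_{|S|}(x)]=x^n$. Define
$$E_n(s)=\mathbf E\big[T_{|S|}(1+as/n)\,\mathbf 1\{|S|\le\sqrt n\ln n\}\big].$$
The omitted event has probability at most $2e^{-(\ln n)^2/2}$. The polynomial $E_n$ has three properties.

- On $[-n,0]$, $|E_n(s)|\le e^{as}+2e^{-(\ln n)^2/2}$, because $|T_m|\le1$ on $[-1,1]$.
- On $[0,\infty)$, $E_n$ is convex and $0\le E_n(s)\le e^{as}$, because each $T_m$ is positive and convex on $[1,\infty)$.
- On $[0,M]$, $E_n(s)\to e^{as}$ uniformly as $n\to\infty$. Indeed, for $x\ge1$ we have $T_m(x)^2\le T_m(2x^2-1)$, so $\mathbf E[T_{|S|}(x)^2]\le(2x^2-1)^n\le x^{4n}$. By Cauchy–Schwarz, the omitted part tends to zero.

Set $p=QE_n$ and $q=e^{-aM/2}E_n$. The quantity $e^{-(\ln n)^2/2}$ decays faster than any power of $n$, and $e^{a|s|/2}\ge\frac a2(1+|s|)$. So for large $H$, these properties and (14) give
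$$\begin{aligned}&|p(s)|,\ |q(s)|\le\tfrac1{20(1+|s|)}&&\text{on }[-n,0],\\&|p(s)-\chi(s)|\le\tfrac1{20}&&\text{on }[0,M],\\&|p(s)|\le2e^{2as},\qquad0\le q(s)\le e^{a(s-M/2)}&&\text{on }[0,\infty),\end{aligned}$$
and $q(M)\ge2$.

**Amplification.** Let $j$ be an odd integer in $[\Lambda,\Lambda+2]$. We use the standard amplifying polynomial (see, e.g., [BNRW07])
$$\Theta(v)=\sum_{i>j/2}\binom ji v^i(1-v)^{j-i}.$$
It maps $[0,1]$ into $[0,1]$ and satisfies $\Theta(v)+\Theta(1-v)=1$. Termwise bounds give $|\Theta(v)|\le(1+2|v|)^j$ for all $v$, and $\Theta(v)^2\le(5|v|)^j$ for $|v|\le1/20$. Define
$$\psi=4M\,\Theta(p)^2+q^{2j}.$$
This polynomial is nonnegative. Its degree $D$ is $O_\zeta(H^4\ln H)$, which is at most $H^5/16$ for large $H$.

**Lower bound.** On $[1,M]$ we have $\Theta(p)\ge1/2$, so $\psi(s)\ge M\ge s$. The function $q^{2j}$ is convex on $[0,\infty)$. It is at most $1$ at $0$, and at least $4^j\ge M+1$ at $M$. Hence $q(s)^{2j}\ge s$ for $s\ge M$.

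**Upper bounds.** We consider four regions.

1. On $[-n,0]$, we have $(1+|s|)\psi(s)\le(4M+1)4^{-j}\le e^{-\Lambda}/3$ for large $\Lambda$. In particular $\psi\le1$ there, which completes the proof of item 1 of the lemma.

2. On $(0,M/4]$, we have $|\Theta(p)|\le2$ and $q\le1$. So $(1+s)\psi(s)\le(1+M)(16M+1)\le K$.

3. For $s>M/4$, we have $1+2|p(s)|\le5e^{2as}\le e^{3as}$. Since $j\le2\Lambda$, it follows that $\psi(s)\le(4M+1)e^{0.06\zeta\Lambda s}$. Summing over unit intervals, this region contributes at most
$$(4M+1)\sum_{i\ge\lfloor M/4\rfloor}(i+2)\,e^{-\zeta\Lambda i/12}$$
to the expectation. Since $\zeta M/4\ge800$, this is at most $e^{-\Lambda}/3$ for large $\Lambda$.

4. For $s<-n$, we use that $|\psi|\le1$ on $[-n,0]$. The extremal property of Chebyshev polynomials gives $\psi(s)\le(4|s|/n)^D\le e^{|s|/(4H)}$. For large $H$, this region contributes at most
$$\sum_{i\ge H^6}(i+2)\,e^{(i+1)/(4H)-i/H}\le e^{-H}/3\le e^{-\Lambda}/3 .$$

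Adding the contributions proves item 2. $\square$

### A.2 Proof of Lemma 3.5

Start with $G=0$. In each round, use fresh examples to estimate both vectors in (5) to within $\xi/4$, with $y$ in place of $b$. If both estimates have norm at most $3\xi/4$, stop. In that case (5) holds.

Otherwise, let $S$ be a set whose estimate has larger norm, and let $\mathbf p$ be that estimate scaled to unit length. The function $q=\mathbf 1_S\langle\mathbf p,\mathbf m(\mathbf x)\rangle$ satisfies $|q|\le B$ on the support of $P$, and $\mathbf E_P[(b-G)q]\ge\xi/2$. Replace $G$ by $G+\xi q/(2B^2)$, clipped to $[-1,1]$.

Since $b\in[-1,1]$, clipping does not increase $(b-G)^2$. So the update decreases $\mathbf E_P[(b-G)^2]$ by at least $\xi^2/(4B^2)$. This quantity starts at most $1$, so there are at most $4B^2/\xi^2$ updates when all estimates are accurate. We stop after that many updates in any case.

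With $\mathrm{poly}(B/\xi)$ examples per round, all estimates are accurate with probability at least $1/2$. The final function $G$ is evaluated by replaying the updates. $\square$
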